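# Warm Start Cannot Replace the Tape of Stochastic Back-Propagation in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huo, Liu and Su showed that a warm start lets implicit differentiation work with a single inner step. Their back-propagation estimator, Stochastic BP, instead keeps a tape of about $\log(1/\epsilon)$ samples. We ask whether some warm start can replace this tape. As the tape grows, the mean of Stochastic BP tends to the gradient of the loss attained by constant-step stochastic gradient descent (SGD). We prove that, if a fixed number of samples can be held at a time, estimating this gradient to mean squared error $\epsilon$ takes $\Theta(p/\epsilon)$ oracle calls, where $p$ is the number of upper level variables. A complexity independent of dimension becomes possible exactly when the tape length reaches order $\log(1/\epsilon)$. The lower bounds allow unlimited memory and computation, and they also hold for finding stationary points.

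**Index Terms**—Bilevel optimization, Stochastic BP, warm start, forward mode, oracle lower bounds.

## I. Introduction

Hyperparameter optimization and meta learning are often modeled by the stochastic bilevel problem

$$
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^q}g(x,y),\tag{1}
$$

where $f=\mathbb E_\xi F(\cdot;\xi)$ is the upper level (UL) function and $g=\mathbb E_\zeta G(\cdot;\zeta)$ is the lower level (LL) function. The LL problem is usually handled by SGD:

$$
y_{t+1}=y_t-\beta\nabla_yG(x,y_t;\zeta_t).\tag{2}
$$

Huo, Liu and Su [1] compare three hypergradient estimators. Two of them solve the linear system of implicit differentiation, either by a Neumann series as in [2] or by SGD. The third, Stochastic BP, differentiates through $T$ steps of (2). All three have a geometrically decaying truncation error. For the SGD-based estimator, [1] removes this error by carrying one vector from each outer iteration to the next. The resulting algorithm, SSGD, never revisits a sample, and its complexity does not depend on the dimensions. Similar warm starts are analyzed in [3]–[5]. No such remedy is given for Stochastic BP, which raises the question of this paper:

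*Can a warm start let a short run of Stochastic BP do the work of a long one?*

A long run computes something that implicit differentiation does not. At a fixed step size, (2) has a stationary law $\pi_x$, and the mean of Stochastic BP converges to the gradient of

$$
\Psi(x):=\mathbb E_{y\sim\pi_x}f(x,y).\tag{3}
$$

This is the loss of the model that SGD actually returns. It equals $\Phi$ when there is no noise, and it is the long-run objective of methods that differentiate through training [6], [7]. The derivatives of the iterates of (2) are studied in [8].

The known unbiased methods that avoid a tape work in forward mode. Exact forward propagation [7], [9] needs $p$ Hessian-vector products per step. Its randomized relatives [10]–[12] take cheap steps, but their variance grows with the dimension. The closest results on whether this loss is necessary concern particular families of estimators, namely Kronecker-sum approximations [13] and variants of the estimator of [10], studied in [14].

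General lower bounds from neighboring areas do not settle the question. They withhold gradients [15], limit the memory in bits [16], or concern $\Phi$ [17], [18]. To our knowledge, no lower bound was known for arbitrary algorithms that have second-order access to each sample but cannot return to old ones.

Our contributions are as follows (see Table I).

1. For every fixed tape length, we prove that estimating $\nabla\Psi$ has complexity $\Theta(p/\epsilon)$. Thus no warm start, of any size, improves on forward mode by more than a constant factor.
2. We prove that the shortest tape allowing a dimension-free complexity has length $\Theta(\log(1/\epsilon))$, both for estimating $\nabla\Psi$ and for finding a stationary point.
3. We give a simple SGD type algorithm that attains the upper bounds. With a tape of logarithmic length it finds an $\epsilon$-stationary point of $\Psi$ at cost $\mathcal O(\kappa^9\epsilon^{-2})$, the cost obtained in [1] for $\Phi$.

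**Table I.** Complexity with tape length $w$. Here $\lambda=1-\beta\mu$, and problem constants are suppressed.

| Result | Target | Tape length | Gradient estimate | Stationary point |
|---|---|---|---|---|
| SSGD [1] | $\Phi$ | $1$ | – | $\mathcal O(\epsilon^{-2})$ |
| Theorem 1 | $\Psi$ | any $w$ | $\mathcal O((1+p\lambda^w)\epsilon^{-1})$ | $\mathcal O((1+p\lambda^w)\epsilon^{-2})$ |
| Theorem 1 | $\Psi$ | $w\ge C\log(1/\epsilon)$ | $\mathcal O(\epsilon^{-1})$ | $\mathcal O(\epsilon^{-2})$ |
| Theorem 2 | $\Psi$ | fixed $w$ | $\Omega(p\epsilon^{-1})$ | $\Omega(p\epsilon^{-1})$ |
| Theorem 3 | $\Psi$ | $w\le c\log(1/\epsilon)$ | $\Omega(\sqrt p)$ | $\Omega(\sqrt p)$ |

Section II sets up the model and examines Stochastic BP. Section III gives the algorithm, Section IV states the results, and Section V concludes. All proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta$ and the constants in Assumptions 1–3.

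## II. Analysis

### A. Preliminaries

We use the assumptions of [1], with all constants positive.

**Assumption 1.** Every $G(x,\cdot;\zeta)$ is $\mu$-strongly convex.

**Assumption 2.** As functions of $(x,y)$, every $F(\cdot;\xi)$ is $M$-Lipschitz, every $G(\cdot;\zeta)$ is twice differentiable, and $\nabla F$ and $\nabla G$ are $L$-Lipschitz. The derivatives $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are $\tau$- and $\rho$-Lipschitz, respectively.

**Assumption 3.** The stochastic derivatives are unbiased, and $\mathbb E\|\nabla G-\nabla g\|^2\le\sigma^2$ everywhere.

The other variance bounds in [1] follow from Assumption 2. A minibatch satisfies the same assumptions, so it may be regarded as one sample. Throughout,

$$
\kappa:=L/\mu\ge3,\qquad 0<\beta\le\frac2{\mu+L},\qquad\lambda:=1-\beta\mu,\qquad 0<\epsilon\le1.
$$

An instance is *admissible* if it satisfies Assumptions 1–3, $\|y^*(0)\|\le1$ and $\Psi(0)-\inf\Psi\le1$.

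**Definition 1.** An algorithm with *tape length* $w\ge1$ has $w$ slots for LL samples. Each of the following operations costs one unit.

- Draw a fresh $\zeta$ into a slot, discarding the sample that was there.
- Choose a filled slot, a point $(x,y)$ and a vector $v\in\mathbb R^{p+q}$, and obtain $G$, $\nabla G$ and $\nabla^2G\,v$ for that sample.
- Draw a UL sample $\xi$, or obtain $F$ and $\nabla F$ at any point for any UL sample drawn so far.

The algorithm may be randomized. It may remember every answer and perform any computation on the answers.

This model includes every warm start, momentum and variance reduction scheme built from these operations. SSGD has tape length 1, because its batch averages can be accumulated one sample at a time. Stochastic BP has tape length $T$. Checkpointing and reversible training [6] store fewer iterates, but they still revisit the samples.

**Definition 2.** $N_{\rm grad}(p,w,\epsilon)$ is the infimum of the numbers $N$ with the following property. For every $q$, some algorithm with tape length $w$ has expected cost at most $N$ on every admissible instance, and returns $\hat h$ with $\mathbb E\|\hat h-\nabla\Psi(0)\|^2\le\epsilon$. The quantity $N_{\rm stat}(p,w,\epsilon)$ is defined likewise for an output $\hat x$ with $\mathbb E\|\nabla\Psi(\hat x)\|^2\le\epsilon$.

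### B. The Limit of Stochastic BP

The Jacobians of step (2) with respect to $y_t$ and $x$ are

$$
A_t=I-\beta\nabla_y^2G(x,y_t;\zeta_t),\qquad B_t=-\beta\big(\nabla_x\nabla_yG(x,y_t;\zeta_t)\big)^\top.
$$

Stochastic BP returns

$$
h_T=\nabla_xF(x,y_T;\xi)+\sum_{t=0}^{T-1}B_t^\top A_{t+1}\cdots A_{T-1}\nabla_yF(x,y_T;\xi).\tag{4}
$$

For a run started at $y_0=y$, define

$$
d_n(x,y)=B_0^\top A_1\cdots A_{n-1}\nabla_yF(x,y_n;\xi),\qquad H(x,y)=\nabla_xf(x,y)+\sum_{n\ge1}\mathbb E\,d_n(x,y).
$$

**Proposition 1.** *Suppose Assumptions 1–3 hold. Let $\Lambda=L+(\tau M+L^2)/\mu+\rho LM/\mu^2$ and $L_\Psi=(1+2\kappa)\Lambda$. Then (2) has a unique stationary law $\pi_x$, the function $H$ is $\Lambda$-Lipschitz in $y$, and*

$$
\nabla\Psi(x)=\mathbb E_{y\sim\pi_x}H(x,y)=\lim_{T\to\infty}\mathbb E\,h_T.
$$

*Moreover, $\|\nabla\Psi\|\le(1+\kappa)M$, and $\nabla\Psi$ is $L_\Psi$-Lipschitz.*

### C. Analysis of the Warm Start

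This subsection is motivation only. When the SGD-based estimator runs at a fixed point $y$, its sampled Hessians are independent and identically distributed. Their order is immaterial, so a new Hessian may be applied to a vector computed earlier.

In (4), the sample that supplies $A_t$ has also moved the iterate. The vector to which $A_t$ must be applied therefore depends on $\zeta_t$, and it becomes available only later. Lemma 9 of [1] replaces the sampled Hessians by their means after conditioning on the iterates. That step is not valid when the iterates reveal the samples, and we do not use it.

Our hard instances exploit this dependence. Each sample writes its name into the iterate and applies its own hidden rotation to the derivative of the iterate. The UL function reads the last $w+1$ names. It responds with a noisy copy of the unknown gradient, rotated by the corresponding $w+1$ rotations. Back-propagation undoes each rotation with one call. An algorithm with $w$ slots has lost at least one of them by the time it learns which vector to rotate back.

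## III. Algorithm

Algorithm 1 samples one term of the series defining $H$. It uses back-propagation if the term fits on the tape, and forward mode otherwise. The ingredients are known. Random truncation is from [19], [20], random forward directions are used in [10], [12], and [10] also combines them with truncated back-propagation.

**Algorithm 1: One block at $(x,y)$**

1. Draw $n\ge1$ with probability $(1-\lambda)\lambda^{n-1}$. Draw $\xi$, and draw $e$ uniformly from $\{-1,1\}^p$.
2. Run $n$ steps of (2) from $y_0=y$, and compute $d$ as follows.
   - If $n\le w$, keep the samples and back-propagate to obtain $d=d_n$.
   - If $n>w$ and $8\kappa^2M^2\lambda^{2w}\le\epsilon$, set $d=0$.
   - Otherwise, carry $A_t\cdots A_1B_0e$ along the run using one slot, and set
   $$d=e\,\langle A_{n-1}\cdots A_1B_0e,\ \nabla_yF(x,y_n;\xi)\rangle=ee^\top d_n.$$
3. Return $y_n$ and $h=\nabla_xF(x,y;\xi)+d/((1-\lambda)\lambda^{n-1})$.

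**Algorithm 2: A simple SGD type algorithm for $\Psi$**

Set $x^0=0$ and $y^0=0$. For $k=0,\dots,K-1$:

1. Run $D$ blocks at $x^k$. The first starts at $y^k$, and each later block starts where the previous one ended. Call the last point $y^{k+1}$.
2. Let $h^k$ be the average of the $D$ returned vectors $h$, projected onto the centered ball of radius $(1+\kappa)M$.
3. Set $x^{k+1}=x^k-h^k/L_\Psi$.

## IV. Theoretical Results

We begin with the upper bounds. As in [1], the powers of $\kappa$ are stated with $L,M,\tau,\rho,\sigma$ and $\beta L$ of order one.

**Theorem 1.** *For every $w\ge1$, Algorithm 2 with suitable $D$ and $K$ gives*

$$
N_{\rm grad}=\mathcal O\big((\kappa^6+\kappa^3p\lambda^w)\,\epsilon^{-1}\big),\qquad N_{\rm stat}=\mathcal O\big((\kappa^9+\kappa^6p\lambda^w)\,\epsilon^{-2}\big).
$$

*If $8\kappa^2M^2\lambda^{2w}\le\epsilon$, the terms containing $p$ can be omitted.*

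The next two theorems are the main results. The first shows that the factor $p$ cannot be avoided with a tape of fixed length.

**Theorem 2.** *There is a constant $C$ such that, for all $p,w\ge1$ and $\epsilon\le e^{-Cw^2}$,*

$$
\min\{N_{\rm grad},N_{\rm stat}\}\ \ge\ e^{-Cw^2}\,\frac p\epsilon.
$$

The second shows that a power of $p$ persists until the tape has logarithmic length.

**Theorem 3.** *Let $\omega=\beta\min\{L/2-\mu,\ \sqrt{\rho\sigma}/4\}\in(0,1)$. There is a constant $c$ such that, for all $p,w\ge1$ and $\epsilon\le c\,\omega^{8w}$,*

$$
\min\{N_{\rm grad},N_{\rm stat}\}\ \ge\ c\,\omega^{4w}\sqrt{p/\epsilon}.
$$

**Corollary 1.**

1. *For every fixed $w$ and all sufficiently small $\epsilon$, $N_{\rm grad}=\Theta(p/\epsilon)$ uniformly in $p$.*
2. *For either task, let $w^*(\epsilon)$ be the least tape length at which the complexity is bounded in $p$. As $\epsilon\to0$,*
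$$
\frac{1-o(1)}{8\log(1/\omega)}\le\frac{w^*(\epsilon)}{\log(1/\epsilon)}\le\frac{1+o(1)}{2\log(1/\lambda)}.
$$
3. *For a sufficiently large constant $C$, the least $w$ such that $N_{\rm grad}\le C/\epsilon$ for all $\epsilon$ is $\Theta(\log p)$ as $p\to\infty$.*

Part 1 combines Theorems 1 and 2, and part 2 combines Theorems 1 and 3. For part 3, Theorem 1 suffices once $p\lambda^w\le1$. Conversely, Theorem 3 at $\epsilon=c\,\omega^{8w}$ gives $\epsilon N_{\rm grad}\ge c^{3/2}\omega^{8w}\sqrt p$.

**Remark 1.** Suppose $\beta=2/(\mu+L)$ and $\rho\sigma\ge4L^2$. Then $\omega=(\kappa-2)/(\kappa+1)$ and $\lambda=(\kappa-1)/(\kappa+1)$, so $w^*(\epsilon)=\Theta(\kappa\log(1/\epsilon))$. In this case the length suggested by the truncation error of Stochastic BP is necessary for every dimension-free algorithm, including the factor $\kappa$.

**Remark 2.** The hard instances have a deterministic UL function, batch size one, and LL dimension $q=(p/\epsilon)^{\mathcal O(w)}$. The lower bounds concern streaming access to the LL samples. They do not apply to a stored data set whose entries can be recalled by index.

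## V. Conclusion

A warm start removes the need for a long inner loop in implicit differentiation, but it cannot do the same for Stochastic BP without a dimension-dependent cost. With a tape of fixed length, forward mode is optimal for estimating $\nabla\Psi$. A dimension-free complexity requires a tape of logarithmic length.

Two gaps remain. For stationary points at fixed $w$, our bounds determine the dependence on $p$, but leave the exponent of $1/\epsilon$ between 1 and 2. For $\sqrt{\log(1/\epsilon)}\ll w\ll\log(1/\epsilon)$, they leave the exponent of $p$ between $1/2$ and 1.

## Appendix A. Proof of Proposition 1 and Theorem 1

### A. Proof of Proposition 1

We have $\|A_t\|\le\lambda$ and $\|B_t\|\le\beta L$. Hence two runs with the same samples satisfy

$$
\|y_t-y_t'\|\le\lambda^t\|y_0-y_0'\|+\kappa\|x-x'\|.\tag{5}
$$

Following [21], take a two-sided sample sequence and start (2) from $0$ at time $-n$. Increasing $n$ by one changes $y_t$ by at most $\lambda^{n+t}\beta\|\nabla_yG(x,0;\zeta_{-n-1})\|$. So $y_t$ converges almost surely and in $L^2$ to a stationary solution. By (5), this solution is $\kappa$-Lipschitz in $x$, and its law is the only stationary law.

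Clearly

$$
\|d_n\|\le\beta LM\lambda^{n-1}=\kappa M(1-\lambda)\lambda^{n-1}.\tag{6}
$$

Let $\Delta=(1+\kappa)\|x-x'\|+\|y-y'\|$. Changing the factors of $d_n$ one at a time and using (5) gives

$$
\|d_n(x,y)-d_n(x',y')\|\le\Delta\big[\beta(\tau M+L^2)\lambda^{n-1}+\beta^2\rho LM(n-1)\lambda^{n-2}\big].
$$

Summing over $n$ yields $\|H(x,y)-H(x',y')\|\le\Lambda\Delta$. The same bound holds if the series is truncated.

Since $h_T$ is bounded, $\mathbb Eh_T$ is the gradient of $x\mapsto\mathbb Ef(x,y_T)$, and this function converges to $\Psi$. Writing $\bar d_n=\mathbb Ed_n$, we have

$$
\mathbb Eh_T=\mathbb E\nabla_xf(x,y_T)+\sum_{n=1}^T\mathbb E\,\bar d_n(x,y_{T-n}).
$$

By (5), each term converges to its mean under $\pi_x$, locally uniformly in $x$. The sum is dominated by (6), which proves the formula for $\nabla\Psi$. The norm bound follows from (6). The Lipschitz bound follows by evaluating $H$ on the stationary solutions for $x$ and $x'$. ∎

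### B. Proof of Theorem 1

*Distance to the LL solution.* Put $v=\beta\sigma^2/\mu$. One step of (2) gives

$$
\mathbb E\|y_{t+1}-y^*\|^2\le\lambda^2\mathbb E\|y_t-y^*\|^2+\beta^2\sigma^2.
$$

The block length satisfies $\mathbb E\lambda^n\le1/2$ and $\mathbb E\lambda^{2n}\le1/3$. So a block multiplies the mean squared distance to $y^*$ by at most $1/3$ and adds at most $v$.

The map $y^*$ is $\kappa$-Lipschitz, so an outer step moves it by at most $\kappa(1+\kappa)M/L_\Psi\le M/(2L)$. Thus $E_k=\mathbb E\|y^k-y^*(x^k)\|^2$ satisfies

$$
E_{k+1}\le\tfrac23E_k+3v+M^2/(2L^2).
$$

At every block boundary, the mean squared distance is therefore at most $R_0^2:=1+11v+2M^2/L^2$.

*Error of $h^k$.* First suppose $8\kappa^2M^2\lambda^{2w}>\epsilon$. A block started at $y$ returns $h$ with mean $H(x,y)$. By (6) and $\Pr(n>w)=\lambda^w$,

$$
\mathbb E\|h\|^2\le V:=2M^2+2\kappa^2M^2(1+p\lambda^w).
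$$

Fix $x=x^k$, and let $\mathcal P$ be the transition operator of a block. It preserves $\pi_x$ and halves Lipschitz constants. Hence $\widehat H=\sum_{j\ge0}(\mathcal P^jH-\nabla\Psi(x))$ is well defined and $2\Lambda$-Lipschitz, and $\widehat H-\mathcal P\widehat H=H-\nabla\Psi(x)$.

Let $Y_j$ be the block boundaries and $h^{(j)}$ the returned vectors. Then

$$
\sum_{j<D}\big(h^{(j)}-\nabla\Psi(x)\big)=\sum_{j<D}\big(h^{(j)}-H(Y_j)\big)+\sum_{j<D}\big(\widehat H(Y_{j+1})-\mathcal P\widehat H(Y_j)\big)+\widehat H(Y_0)-\widehat H(Y_D).
$$

The two sums on the right are martingales, with $L^2$ norms at most $\sqrt{DV}$ and $2\Lambda R_0\sqrt D$. The remaining difference has $L^2$ norm at most $4\Lambda R_0$. With

$$
D=\lceil16(V+36\Lambda^2R_0^2)/\epsilon\rceil,
$$

the average has mean squared error at most $\epsilon/8$.

If $8\kappa^2M^2\lambda^{2w}\le\epsilon$, apply the same argument to the series truncated at $w$, omitting $p\lambda^w$ from $V$. By (6), truncation adds a bias of at most $\kappa M\lambda^w\le\sqrt{\epsilon/8}$. The projection does not increase the error, so in both cases $\mathbb E\|h^k-\nabla\Psi(x^k)\|^2\le\epsilon/2$. In particular, $h^0$ solves the estimation task.

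*Descent.* Smoothness gives

$$
\Psi(x^{k+1})\le\Psi(x^k)-\frac{\|\nabla\Psi(x^k)\|^2-\|h^k-\nabla\Psi(x^k)\|^2}{2L_\Psi}.
$$

With $K=\lceil4L_\Psi/\epsilon\rceil$, a uniformly chosen iterate among $x^0,\dots,x^{K-1}$ is $\epsilon$-stationary. A block has expected cost $\mathcal O(1/(\beta\mu))$. Substituting $\Lambda=\mathcal O(\kappa^2)$, $R_0^2=\mathcal O(\kappa)$ and $L_\Psi=\mathcal O(\kappa^3)$ gives the stated bounds. ∎

## Appendix B. Proof of Theorem 2 and Theorem 3

We first prove a lower bound for an estimation game on a tree. We then build bilevel instances on which every algorithm with a short tape is a player of this game.

### A. A Supporting Lemma

Consider a finite rooted tree. The root $\varnothing$ carries $a_\varnothing=\theta\sim\mathcal N(0,b^2I_p)$. Every other node $Q$, with parent $P$, carries

$$
a_Q=U_Qa_P+Z_Q.\tag{7}
$$

Here $U_Q$ is Haar distributed on the orthogonal group $O(p)$, and $Z_Q\sim\mathcal N(0,I_p)$. The vector $\theta$ and all the $U_Q$ and $Z_Q$ are independent.

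A player makes a bounded number of adaptive moves at nodes $Q\ne\varnothing$. There are two kinds of move.

- A *probe* at $Q$ chooses a vector $v$ and reveals $U_Qv$ or $U_Q^\top v$, as the player prefers.
- *Opening* $Q$ reveals $a_Q$, together with all matrices and vectors strictly below $Q$. No later move is allowed at or below $Q$.

Let $k_Q$ be the number of probes made at $Q$.

**Lemma 1.** *If $\sum_{Q\text{ opened}}(k_Q+1)\le W$ always holds, then every estimate $\hat\theta$ formed by the player satisfies*

$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{p^2}{p/b^2+2W}.
$$

The last step of the proof is the van Trees argument [22], which is applied to estimation under information constraints in [23]. Rotation invariance under adaptive matrix-vector queries is also a familiar tool [24]. The main work is a recursion along the tree, which accounts for what the player learns about $a_Q$ before opening $Q$.

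*Proof.* By fixing its random choices, we may assume that the player is deterministic. We may also assume $\hat\theta\in L^2$. Regard all the $U_Q$ and all the $a_Q$ as the coordinates of the probability space. Define

$$
Y_P=\sum_{Q\text{ child of }P}U_Q^\top Z_Q,\qquad X_Q=Z_Q-Y_Q\quad(Q\ne\varnothing),\qquad X_\varnothing=\theta/b^2-Y_\varnothing.
$$

Given all the other coordinates, $a_Q$ is Gaussian, and the gradient of its log-density is $-X_Q$. So for every node, including the root,

$$
\mathbb E[X_Q\mid\text{other coordinates}]=0,\qquad\mathbb E[X_Qa_Q^\top\mid\text{other coordinates}]=I.\tag{8}
$$

Let $\mathcal H_P$ be generated by the coordinates of all nodes that are not strictly below $P$. Let $\mathcal T_P$ be the record of the game, stopped just before the answer to the first opening of $P$ or an ancestor of $P$. If there is no such opening, $\mathcal T_P$ is the whole record. Note that $\mathcal T_P$ does not depend on the coordinate $a_P$.

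Let $\mathcal G_P$ be generated by $\mathcal H_P$ and $\mathcal T_P$. For the children $Q$ of $P$, put

$$
s_Q=\mathbb E[U_Q^\top Z_Q\mid\mathcal G_P],\qquad S_P=\mathbb E[Y_P\mid\mathcal G_P]=\sum_{Q\text{ child of }P}s_Q.
$$

*Step 1: different branches are orthogonal.* Given $\mathcal H_P$, the branches rooted at the children of $P$ are independent. Each answer in $\mathcal T_P$ depends only on $\mathcal H_P$ and at most one branch, and that branch is determined by the earlier answers. By induction, the branches stay conditionally independent, and an answer changes the conditional law of at most one of them.

Now reveal the answers one at a time. The conditional expectations of the vectors $U_Q^\top Z_Q$ are martingales that start at zero, and no two of them change at the same move. They are therefore orthogonal, so

$$
\mathbb E\|S_P\|^2=\sum_{Q\text{ child of }P}\mathbb E\|s_Q\|^2.\tag{9}
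$$

*Step 2: the case where $Q$ is not opened.* Fix a child $Q$ of $P$, and let $O$ be the event that $Q$ is opened. This event is determined by $\mathcal T_Q$, and also by $\mathcal T_P$. On $O^c$ we have $\mathcal T_Q=\mathcal T_P$. So $1_{O^c}U_Qs_Q$ is $\mathcal G_Q$-measurable and does not depend on $a_Q$. By (8),

$$
\mathbb E1_{O^c}\|s_Q\|^2=\mathbb E1_{O^c}\langle U_Qs_Q,Z_Q\rangle=\mathbb E1_{O^c}\langle U_Qs_Q,Y_Q\rangle=\mathbb E1_{O^c}\langle U_Qs_Q,S_Q\rangle.
$$

The Cauchy–Schwarz inequality gives

$$
\mathbb E1_{O^c}\|s_Q\|^2\le\mathbb E1_{O^c}\|S_Q\|^2.\tag{10}
$$

*Step 3: the case where $Q$ is opened.* Consider the span of $U_Qa_P$, of the answers to all probes of the form $U_Qv$, and of the inputs $v$ to all probes of the form $U_Q^\top v$. Let $\Pi$ be the orthogonal projector onto this span. Its rank is at most $k_Q+1$.

Fix every coordinate except $U_Q$. Then $\mathcal T_P$ depends on $U_Q$ only through the adaptive probes at $Q$. Append the probe $U_Qa_P$ to them. Under Haar measure, given all these answers, $\Pi U_Q$ is determined, and $U_Q$ acts as a uniformly random isometry between the two unexplored subspaces. Hence $(I-\Pi)U_Q$ has conditional mean zero.

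The true conditional law of $U_Q$ has density proportional to $\exp(-\|a_Q-U_Qa_P\|^2/2)$ with respect to Haar measure. This density and $Z_Q$ are both functions of the answers. So the conditional mean of $U_Q^\top Z_Q$ under the true law is $U_Q^\top\Pi Z_Q$. We have conditioned on more than $\mathcal G_P$, so Jensen's inequality gives

$$
\mathbb E1_O\|s_Q\|^2\le\mathbb E1_O\|\Pi Z_Q\|^2.
$$

All probes at $Q$ belong to $\mathcal T_Q$. Hence $1_O\Pi$ does not depend on $a_Q$, and $1_O\Pi Z_Q$ is $\mathcal G_Q$-measurable. By (8),

$$
\begin{aligned}
\mathbb E1_O\|\Pi Z_Q\|^2&=\mathbb E1_O\operatorname{tr}\Pi+\mathbb E1_O\langle\Pi Z_Q,S_Q\rangle\\
&\le\mathbb E1_O(k_Q+1)+\tfrac12\mathbb E1_O\|\Pi Z_Q\|^2+\tfrac12\mathbb E1_O\|S_Q\|^2.
\end{aligned}
$$

Therefore

$$
\mathbb E1_O\|s_Q\|^2\le2\,\mathbb E1_O(k_Q+1)+\mathbb E1_O\|S_Q\|^2.\tag{11}
$$

*Step 4: the root.* At a leaf, $S_Q=0$. Add (10) and (11), and apply (9) from the leaves upward. This gives $\mathbb E\|S_\varnothing\|^2\le2W$.

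The estimate $\hat\theta$ does not depend on the coordinate $\theta$, so (8) yields

$$
p=\mathbb E\langle\theta-\hat\theta,X_\varnothing\rangle=\mathbb E\langle\theta-\hat\theta,\ \theta/b^2-S_\varnothing\rangle.
$$

Since $\mathbb E[S_\varnothing\mid\theta]=0$, we have $\mathbb E\|\theta/b^2-S_\varnothing\|^2\le p/b^2+2W$. The Cauchy–Schwarz inequality completes the proof. ∎

### B. The Hard Instances

Let $m=w+1$, and let $\Sigma$ be a large finite alphabet. An LL sample is a uniformly random letter $u\in\Sigma$.

The nodes of the tree are the words of at most $m$ distinct letters. The children of $P$ are the words $Pu$, and the leaves are the words of length $m$. Generate the data (7) with a parameter $b\le1$ to be chosen later.

The LL variable is $y=(r,z)$. Here $r\in\mathbb R^\Sigma$, and $z$ has one block $z_P\in\mathbb R^p$ for each node. Put

$$
\lambda_1=1-\tfrac32\beta\mu\in(0,1),\qquad\delta=\lambda_1^m(1-\lambda_1)/4.
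$$

*Gates.* For $0\le j\le m$, choose a smooth function $\phi_j:\mathbb R\to\mathbb R$ such that

- $\phi_j=0$ on $(-\infty,\lambda_1^j+\delta]$;
- $\phi_j=j-i$ on $[\lambda_1^i,\lambda_1^i+\delta]$ for $0\le i<j$.

Each unit rise has an interval of length at least $3\delta$ available. So we can arrange $|\phi_j^{(k)}|\le C\delta^{-k}$ for $k=1,2,3$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/16]$ and 0 on $[1/8,\infty)$. For $P=(u_1,\dots,u_j)$, define

$$
\chi_P(r)=\psi\Big(\Big\|\phi_j\Big(\frac{2r}{\beta\sigma}\Big)-\sum_{l=1}^jl\,e_{u_l}\Big\|^2\Big),
$$

where $\phi_j$ acts coordinatewise and the $e_u$ are the coordinate vectors. Distinct integer vectors are at distance at least 1, so gates of words of the same length have disjoint closed supports.

The $k$-th derivative of the coordinatewise map $\phi_j$ has operator norm at most $\sup|\phi_j^{(k)}|$. Hence, whatever the size of $\Sigma$,

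$$
\|\nabla^k\chi_P\|\le C\lambda_1^{-km},\qquad k=1,2,3.\tag{12}
$$

*LL function.* Set

$$
G(x,y;u)=\frac{3\mu}4\|r\|^2-\frac\sigma2r_u+\frac L4\|z\|^2-\mu\langle x,z_\varnothing\rangle-\nu\,\mathcal C_u(r,z).
$$

We use two choices of the coupling $\mathcal C_u$. In both, $P$ ranges over the words of length less than $m$ that do not contain $u$.

**Instance I, for Theorem 2.** Let

$$
\mathcal C_u=\psi(\|z\|^2)\sum_P\chi_P(r)\langle z_{Pu},U_{Pu}z_P\rangle.
$$

Near any point, at most $m$ terms are nonzero. By (12), the first three derivatives of $\mathcal C_u$ are bounded by $Cm\lambda_1^{-3m}$. Take $\nu=c\lambda_1^{3m}/m$, with $c$ so small that the first three derivatives of $\nu\mathcal C_u$ are bounded by $\sigma/2$, $\mu/2$ and $\rho$, respectively.

**Instance II, for Theorem 3.** Let $\mathcal R_u$ be the symmetric matrix whose only nonzero blocks are $U_{Pu}$ in position $(Pu,P)$ and its transpose in position $(P,Pu)$. The pairs $\{P,Pu\}$ are disjoint. So $\mathcal R_u^2$ is a coordinate projector, and $\Pi_\pm=(\mathcal R_u^2\pm\mathcal R_u)/2$ are projectors with orthogonal ranges. Take $\nu=\omega/\beta$, $\ell=\sigma/(4\nu)$ and

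$$
\mathcal C_u=\ell\sqrt{\ell^2+\|\Pi_+z\|^2}-\ell\sqrt{\ell^2+\|\Pi_-z\|^2}.
$$

The function $\ell\sqrt{\ell^2+\|\cdot\|^2}$ has gradient of norm at most $\ell$ and third derivative of norm at most $2/\ell$. Its Hessian lies between $0$ and $I$, and equals $I$ at the origin. So the first three derivatives of $\nu\mathcal C_u$ are bounded by $\sigma/2$, by $\nu\le L/2-\mu$, and by $16\nu^2/\sigma\le\rho$.

In both instances, $\nabla_y^2G$ is $\rho$-Lipschitz and has its spectrum in $[\mu,L-\mu]$. The mixed derivative is constant, with norm $\mu$. The part of $\nabla G$ that depends on $u$ has norm at most $\sigma$. Thus $G$ satisfies Assumptions 1–3.

At $z=0$ we have $\nabla\mathcal C_u=0$. There, the only nonzero blocks of $\nabla^2\mathcal C_u$ are $\chi_P(r)U_{Pu}$ in Instance I, or $U_{Pu}$ in Instance II, and their transposes. Also, $\|y^*(0)\|=\sigma/(3\mu\sqrt{|\Sigma|})\le1$ for large $\Sigma$.

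*UL function.* Let $R=100\sqrt{mp}$, and let $\bar a_P$ be the projection of $a_P$ onto the centered ball of radius $R$. Set $F=f=f_0+f_1$, where

$$
f_0(x)=\frac{\min\{M,L\}}2\Big(\sqrt{1+\|x\|^2}-1\Big),\qquad f_1(y)=\frac\eta R\,\psi(\|z\|^2)\sum_{P\text{ leaf}}\chi_P(r)\langle\bar a_P,z_P\rangle.
$$

By (12), $f_1$ and its first two derivatives are bounded by $C\eta\lambda_1^{-2m}$. Write $\Psi=f_0+\Psi_1$. Proposition 1, applied to a multiple of $f_1$, bounds the norm and the Lipschitz constant of $\nabla\Psi_1$ by $C\eta\lambda_1^{-2m}$.

Since $\|\nabla f_0(x)\|\ge c\min\{\|x\|,1\}$, we can choose $\eta=c\lambda_1^{2m}$ so that the instance is admissible and

$$
\|\nabla\Psi_1(x)-\nabla\Psi_1(0)\|\le\tfrac1{10}\|\nabla f_0(x)\|\qquad\text{for all }x.\tag{13}
$$

**Lemma 2.** *Let $\Gamma=\eta\beta\mu(\beta\nu)^m/(200\sqrt m)$. If $\Sigma$ is large enough, then $\nabla\Psi(0)=\gamma\bar\theta$, where $\gamma\ge\Gamma/\sqrt p$ is deterministic and $\|\bar\theta-\theta\|_{L^2}\le0.05\,b\sqrt p$.*

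*Proof.* At $x=0$, the stationary solution driven by the letters $(u_t)$ is

$$
z_t=0,\qquad r_t=\frac{\beta\sigma}2\sum_{i\ge0}\lambda_1^ie_{u_{t-1-i}}.
$$

By Proposition 1, $\nabla\Psi(0)=\mathbb E[J^\top\nabla_yf(0,y_0)]$, where $J=\sum_{n\ge1}A_{-1}\cdots A_{-n+1}B_{-n}$ and the expectation is over the letters.

Let $U_{[\varnothing]}=I$ and $U_{[Pu]}=U_{Pu}U_{[P]}$. Consider matrices whose $r$-block is zero and whose $z_P$-block is a nonnegative multiple of $U_{[P]}$ for every $P$. The matrix $B_t$ has this form, since its only nonzero block is $\beta\mu I$ at the root. Multiplication by $A_t$ preserves the form, because $1-\beta L/2\ge0$ and $U_{Pu}^\top U_{[Pu]}=U_{[P]}$.

Hence the $z_P$-block of $J$ is $\alpha_PU_{[P]}$, where $\alpha_P\ge0$ depends only on the letters. It follows that

$$
\nabla\Psi(0)=\frac\eta R\sum_{P\text{ leaf}}\mathbb E[\alpha_P\chi_P(r_0)]\,U_{[P]}^\top\bar a_P.
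$$

The weights are equal, by symmetry under permutations of $\Sigma$. So $\nabla\Psi(0)=\gamma\bar\theta$, where $\bar\theta$ is the average of $U_{[P]}^\top\bar a_P$ over the leaves, and

$$
\gamma=\frac\eta R\,\mathbb E\sum_{P\text{ leaf}}\alpha_P\chi_P(r_0).
$$

To bound $\gamma$, choose $n_0>m$ with $\lambda_1^{n_0-m}/(1-\lambda_1)\le\delta$. If $|\Sigma|\ge2n_0^2$, the letters $u_{-n_0},\dots,u_{-1}$ are distinct with probability at least $1/2$. For $-m\le t\le0$, older letters add at most $\delta$ to any coordinate of $2r_t/(\beta\sigma)$. On this event, the gate of the word $(u_{-m},\dots,u_{t-1})$ therefore equals 1 at $r_t$.

For $P=(u_{-m},\dots,u_{-1})$, the term $n=m+1$ of $J$ then gives $\alpha_P\ge\beta\mu(\beta\nu)^m$, and $\chi_P(r_0)=1$. This proves $\gamma\ge\Gamma/\sqrt p$.

It remains to compare $\bar\theta$ with $\theta$. Given $\theta$, the vector $U_{[P]}^\top a_P$ has the law of $\theta+\sqrt mZ$, with $Z$ standard normal. The map that sends a vector to its difference from its projection onto the ball is odd, 1-Lipschitz and zero on the ball. Comparing its values at $\theta+\sqrt mZ$ and at $\sqrt mZ$ gives

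$$
\|\mathbb E[\bar\theta\mid\theta]-\theta\|\le\|\theta\|\,\Pr\nolimits_Z\big(\|\theta\|+\sqrt m\|Z\|>R\big)\le\frac{\|\theta\|(\|\theta\|+\sqrt{mp})}R.
$$

Since $\mathbb E\|\theta\|^4\le3b^4p^2$ and $b\le1$, the right side has $L^2$ norm at most $0.03\,b\sqrt p$.

Finally, group the leaves by their first letter. Given $\theta$, this writes $\bar\theta$ as an average of $|\Sigma|$ independent vectors of norm at most $R$. Its conditional variance is at most $R^2/|\Sigma|$, which is below $(0.02)^2b^2p$ for large $\Sigma$. ∎

### C. Proof of Theorem 2 and Theorem 3

Assume $\epsilon\le\Gamma^2/100$, and set $b=10\sqrt\epsilon/\Gamma\le1$. Let $N$ have the property in Definition 2, for either task. Choose $\Sigma$ large enough for the statements above, with $|\Sigma|\ge1000N^2$. Run the corresponding algorithm on the random instance.

*The algorithm estimates $\theta$.* If the output is a point $\hat x$, put $\hat h=-\nabla f_0(\hat x)$. By (13), $\|\hat h-\nabla\Psi(0)\|\le\|\nabla\Psi(\hat x)\|+\|\hat h\|/10$. Hence

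$$
\|\hat h-\nabla\Psi(0)\|\le\tfrac{10}9\|\nabla\Psi(\hat x)\|+\tfrac19\|\nabla\Psi(0)\|.
$$

Lemma 2 gives $\sqrt\epsilon/\gamma\le b\sqrt p/10$. So for either task,

$$
\|\hat h/\gamma-\theta\|_{L^2}\le\Big(\frac19+\frac{1.05}9+0.05\Big)b\sqrt p\le0.28\,b\sqrt p.\tag{14}
$$

*The algorithm is a player.* The player simulates the algorithm and keeps a set of marked letters.

- **A draw.** The player draws a uniform letter. If the letter is already marked, the player aborts. Otherwise it marks the letter and places it in the slot.
- **A call to $G(\cdot;u)$.** The answer can be computed from the four products $U_{Pu}z_P$, $U_{Pu}^\top z_{Pu}$, $U_{Pu}v_P$ and $U_{Pu}^\top v_{Pu}$, taken over the relevant words $P$. In Instance I there are at most $m$ such words, and they are determined by $r$. In Instance II all words in the coupling are relevant. The player obtains the products by probes, unless the matrix has already been revealed.
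- **A call to $f$.** The answer involves $a_P$ for at most one leaf $P$, which is determined by $r$. If $a_P$ has been revealed, no move is needed. Otherwise, since $P$ has $w+1$ distinct letters, one of them is in no slot. The player marks that letter and opens the prefix of $P$ that ends with it. This reveals $a_P$.

These moves are legal. The last letter of an opened node is marked and is in no slot, so it never enters a slot afterwards. The matrix of that node is therefore never needed again. Everything strictly below the node has been revealed.

The player also aborts if the algorithm attempts more than $10N$ operations. Given the instance, this has probability at most $1/10$ by Markov's inequality. Each operation marks at most one letter, so a marked letter is drawn with probability at most $(10N)^2/|\Sigma|\le1/10$.

The player outputs $\hat\theta=0$ after an abort, and $\hat\theta=\hat h/\gamma$ otherwise. By (14),

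$$
\mathbb E\|\hat\theta-\theta\|^2\le(0.28^2+0.2)\,b^2p\le0.3\,b^2p.
$$

By Lemma 1, every sure upper bound $W$ on $\sum_{Q\text{ opened}}(k_Q+1)$ must satisfy

$$
W\ge\frac p{b^2}=\frac{\Gamma^2p}{100\,\epsilon}.\tag{15}
$$

*Instance I.* An operation causes at most $4m$ probes or one opening, so we may take $W=40mN$. Then (15) gives

$$
N\ge\frac{\Gamma^2p}{4000\,m\,\epsilon}.
$$

Since $\eta=c\lambda_1^{2m}$ and $\nu=c\lambda_1^{3m}/m$, we have $\Gamma\ge e^{-Cw^2}$. Enlarging $C$ proves Theorem 2.

*Instance II.* At most $10N$ nodes are opened, and an operation probes any given node at most four times. So we may take $W=400N^2$. Then (15) gives

$$
N\ge\frac\Gamma{200}\sqrt{p/\epsilon}.
$$

Here $\beta\nu=\omega$, and $\lambda_1-\omega\ge1-\beta(\mu+L)/2\ge0$. Hence $\Gamma\ge c\,\omega^{3m}/\sqrt m\ge c\,\omega^{4w}$. Decreasing $c$ proves Theorem 3. ∎
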